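\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\reals}{\mathbf{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\mean}[1]{\langle #1\rangle}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\stacked}{\textbf{[Stacked rank]}}
\newcommand{\scattered}{\textbf{[Scattered]}}
\newcommand{\notriple}{\textbf{[No triple tie]}}

\begin{document}

\title{Convolutive NMF under the Sufficiently Scattered Condition\\ Is Tractable unless Three Durations Coincide}
\author{Claude}
\date{Autonomous unpublished manuscript}
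\maketitle

\begin{abstract}
Convolutive nonnegative matrix factorization (CNMF) is known to be solvable in polynomial time under separability, which asks that every column of every pattern be observed in isolation. The much weaker sufficiently scattered condition (SSC) gives identifiability, but has come with no efficient algorithm. We show that the complexity of CNMF under the SSC depends on the durations of the patterns. If no three patterns have the same duration, then under a generic rank condition the factorization is recovered exactly in polynomial time by linear programming. The number of patterns and their durations are unknown, the patterns may overlap at all times and have repeated columns, and $K+1$ channels suffice for $K$ patterns. Recovery is robust to noise without any margin in the SSC. The hypothesis on the durations is sharp: if three of them coincide, exact recovery is NP-hard, already for four patterns. When all durations differ, the algorithm solves minimum-volume CNMF to global optimality with $2K$ linear programs, whether or not the SSC holds.
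\end{abstract}

\section{Introduction}

Nonnegative matrix factorization (NMF) writes each column of an $N\times T$ data matrix $X$ as a nonnegative combination of a few nonnegative vectors. When the columns are time frames, as in a spectrogram or a neural recording, the natural building blocks last for several frames. Convolutive NMF (CNMF), due to Smaragdis~\cite{smaragdis}, therefore writes $X$ as a sum of $K$ short patterns, each convolved with a nonnegative activation signal. Like NMF, which it contains, CNMF is NP-hard~\cite{vavasis} and its solution need not be unique. Three lines of work bear on when it is both identifiable and tractable.

The first is based on \emph{separability}. Degleris and Gillis~\cite{dg} view a CNMF as an NMF $X=VG$, where $V$ collects the columns of all patterns and $G$ the shifted activations. Building on separable NMF~\cite{agkm}, they recover the factors robustly in polynomial time when $V$ has full column rank and each of its columns appears alone in some frame. They point out that overlapping sources are likely to violate the second requirement, and that the first excludes repeated columns.

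The second is based on the \emph{sufficiently scattered condition} (SSC)~\cite{hss}, under which the factorization of minimum volume is the true one~\cite{fmhs,lin,fhs}. No isolated frames are needed. Degleris and Gillis~\cite[Section~4]{dg} propose this route for CNMF and name its two obstacles: neither robustness to noise nor a polynomial-time algorithm was known. Barbarino, Gillis and Saha~\cite{bgs} have since proved that the global minimizer of the volume is robust if the SSC holds with a margin. Their bounds degenerate as the margin vanishes, and they do not address how to compute the minimizer. Other relaxations of separability are tractable, such as subset separability~\cite{gezou}, but the SSC does not imply their hypotheses.

The third is \emph{blind channel identification}. Subspace methods~\cite{vtp,alm,gl}, which rest on the theory of minimal polynomial bases~\cite{forney}, determine a generic convolutive mixture up to a block triangular polynomial matrix, with one block for each filter length. This remaining ambiguity is usually removed by assuming independent sources or a finite alphabet. Neither is part of the CNMF model.

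\subsection{Contribution and Outline of the Paper}

We remove both obstacles for CNMF whenever no three patterns have the same duration, and we show that this restriction cannot be dropped.

The starting point is that the determinant of a triangular matrix is the product of its diagonal entries. Over the ambiguity left by the subspace method, volume minimization thus splits into one problem per duration. For a duration held by one pattern, this problem is a pair of linear programs (LPs). For two patterns it is nonconvex, but the SSC forces quadratic growth around the solution, and a multiscale search finds it exactly. For three patterns there are rotations that fix the all-ones vector, and the right one can be NP-hard to find.

Section~\ref{sec:setup} states the assumptions. Section~\ref{sec:alg} gives the algorithm and the three main results: exact recovery (Theorem~\ref{thm:exact}), robustness (Theorem~\ref{thm:noisy}), and hardness for a triple tie (Theorem~\ref{thm:hard}). As far as we know, these are the first polynomial-time guarantees for CNMF under the SSC. Section~\ref{sec:gen} treats minimum-volume CNMF without the SSC, two cases in which larger ties can be broken, and dense random activations. The longer proofs are in the Appendix.

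Several ingredients are borrowed. Intersecting shifted row spaces (Lemma~\ref{lem:flag}) and the generic rank property (Lemma~\ref{lem:generic}) belong to the subspace method~\cite{vtp,gl}; we include short proofs. Updating one row of an unmixing matrix by two LPs is the basic step of alternating volume heuristics~\cite{chan,fhs}, and related LPs estimate autoregressions with nonnegative innovations~\cite{fr}. Our reduction starts from quadratic programming with one negative eigenvalue~\cite{pv}, in a form adapted from Matsui~\cite{matsui}.

\paragraph*{Notation}
Signals are row vectors in $\reals^T$. The matrix $S$ delays a signal by one frame: $(uS)(t)=u(t-1)$ and $(uS)(1)=0$. The mean of $u$ is $\mean{u}=\frac1T\sum_t u(t)$, and $\bar u=u/\mean{u}$. We write $\bar G$ for $G$ with each row so normalized. Unit vectors are $e_i$ and the all-ones vector is $\one$. The norm $\|\cdot\|$ is the Euclidean or spectral norm, $\|A\|_{2,col}$ is the largest norm of a column of $A$, and $A^\dagger$ is the pseudoinverse. We use freely that rational LPs have vertices of polynomial bit size and that an optimal vertex can be found in polynomial time~\cite{schrijver}.

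\section{Problem Setup and the Scattering Conditions}
\label{sec:setup}

Pattern $k$ consists of columns $w_{k,0},\dots,w_{k,L_k-1}\in\reals^N_+$, the first and last of which are nonzero. We call $L_k$ its \emph{duration}. Its activation $h_k\ge0$, the $k$th row of $H$, is scaled so that $\mean{h_k}=1$. With $g_{k,j}=h_kS^j$, the data are
\begin{equation}\label{eq:model}
X=\sum_{k=1}^K\sum_{j=0}^{L_k-1}w_{k,j}\,g_{k,j}=VG ,
\end{equation}
where $V$ has the $R=\sum_kL_k$ columns $w_{k,j}$ and $G$ has the rows $g_{k,j}$. Any CNMF takes this form once zero columns at the ends of its patterns are removed. Given $X$, or $\tilde X=X+E$, the goal is to recover $K$, the durations, $V$ and $H$, up to the order of the patterns.

\subsection{Reformulation by Stacking Shifts}

Fix an integer $M\ge1$ and let $d_k=L_k+M-1$. Stack $X,XS,\dots,XS^{M-1}$ into an $NM\times T$ matrix $X_M$. Then
\[
X_M=V_MG_M ,
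\]
where $G_M$ has the rows $g_{k,j}$ for $0\le j<d_k$. Block $s\in\{0,\dots,M-1\}$ of column $(k,j)$ of $V_M$ is $w_{k,j-s}$, read as zero if the index is out of range. In particular $V_1=V$ and $G_1=G$.

For $d\ge1$, define
\[
\calJ_d=\{k: d_k=d\},\qquad \calI_d=\{(k,j): d_k>d,\ 0\le j\le d_k-d\},
\]
\[
B_d=\spn\{g_i: i\in\calI_d\},\qquad U_d=\spn\{h_k:k\in\calJ_d\}+B_d .
\]
Thus $\calJ_d$ is a class of patterns of one duration, and $\calI_d$ lists the ways of placing such a pattern inside a longer one. If $\calJ_d\neq\emptyset$, all these generators are rows of $G$. We then write $u\in U_d$ as
\begin{equation}\label{eq:coords}
u=\sum_{k\in\calJ_d}a_kh_k+\sum_{i\in\calI_d}c_i\,\bar g_i ,\qquad\text{so that}\qquad \mean{u}=\one^Ta+\one^Tc .
\end{equation}
The vector $(a,c)=(a(u),c(u))$ has at most $R$ entries. It is unique under condition (A) below.

\subsection{Convolutive Scattering}

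The matrix $\bar G$ satisfies the \emph{SSC} if
\begin{equation}\label{eq:ssc}
y^T\bar G\ge0\quad\Longrightarrow\quad \|y\|\le\one^Ty ,
\end{equation}
with equality only for multiples of the $e_i$. This is the dual form of the usual definition. The SSC depends on the scaling of the rows, and throughout we use rows of equal sum, as in the criterion of~\cite{fhs}. Our algorithm needs only part of it.

\begin{definition}[Convolutive scattered]\label{def:main}
The factorization \eqref{eq:model} is \emph{convolutive scattered} with respect to $M\ge1$ and $\gamma\in(0,1]$ if the following hold.

\noindent (A) \stacked\ $V_M$ has full column rank and $G_{M+1}$ has full row rank.

\noindent (B) \scattered\ If $\calJ_d\ne\emptyset$, then every nonnegative $u\in U_d$ satisfies
$\big(\|a\|^2+\gamma^2\|c\|^2\big)^{1/2}\le\mean{u}$.

\noindent (C) \notriple\ $|\calJ_d|\le2$ for all $d$.
\end{definition}

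\begin{theorem}[Unique Solution]\label{thm:unique}
Two factorizations of $X$ that satisfy (A), (B) and (C) with the same $M$ differ only in the order of their patterns.
\end{theorem}

This is proved together with Theorem~\ref{thm:exact}. We first comment on the conditions.

For $M=1$, \stacked\ is the full rank assumption of~\cite{dg}, together with linear independence of the activations under one additional shift. For larger $M$ it asks much less of $V$. If $N\ge K+1$ and $M\ge R-K$, then $V_M$ has full column rank for almost all patterns, even when prescribed interior columns are required to be equal (Lemma~\ref{lem:generic}). Full column rank of $V$ would need $N\ge R$.

\scattered\ with $\gamma=1$ is the implication \eqref{eq:ssc} for vectors $y$ with certain supports. It therefore follows from the SSC, and in particular from separability. For distinct durations, \scattered\ with some $\gamma>0$ is also \emph{necessary} for volume minimization to identify the factors (Theorem~\ref{thm:minvol}).

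\notriple\ puts no bound on $K$. It is natural when the patterns are, say, different syllables of a song, sampled finely enough for their lengths to differ. The assumptions of~\cite{dg} force all durations to be equal, and we return to that case in Section~\ref{sec:gen}.

\section{Algorithm Description and Recovery Guarantee}
\label{sec:alg}

\subsection{Description of the SIME Algorithm}

The Stack-Intersect-Maximize-Estimate algorithm (SIME, Algorithm~\ref{alg:sime}) has four steps.

\noindent$\bullet$ \textbf{Stack.} Compute the row space $U$ of $X_M$.

\noindent$\bullet$ \textbf{Intersect.} Find the signals that stay in $U$ under $d-1$ shifts. This yields the spaces $U_d$ and $B_d$, and hence the durations.

\noindent$\bullet$ \textbf{Maximize.} For each duration, search the polytope
\[
\calP_d=\{u\in U_d: u\ge0,\ \mean{u}=1\}
\]
for the $|\calJ_d|$ points that span the largest volume modulo $B_d$. Different durations are treated independently, so errors do not pass from one to the next.

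\noindent$\bullet$ \textbf{Estimate.} Solve a linear system for $V$.

\begin{algorithm}[H]
\caption{Stack-Intersect-Maximize-Estimate (SIME)}\label{alg:sime}
\begin{algorithmic}[1]
\Require A matrix $X$ and parameters $M$, $\gamma$.
\Ensure The durations, $H$ and $V$.
\State $U\gets$ the row space of $X_M$.
\State Compute $U_d$, $B_d$ and $m_d=\dim U_d-\dim B_d$ for $d\le\dim U$, using Lemma~\ref{lem:flag}.
\State Record $m_d$ patterns of duration $d-M+1$ for each $d$. This determines $K$ and $R$.
\For{each $d$ with $m_d>0$}
\State Choose a linear map $\pi:U_d\to\reals^{m_d}$ with kernel $B_d$.
\State If $m_d=1$, add to $H$ a maximizer of $|\pi|$ over $\calP_d$ (two LPs).
\State If $m_d=2$, add to $H$ the two rows returned by Algorithm~\ref{alg:zoom}.
\EndFor
\State Form $G$ from $H$ and set $V\gets XG^\dagger$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Zoom (every LP returns a vertex)}\label{alg:zoom}
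\begin{algorithmic}[1]
\Require $\calP_d$, $\pi=(\pi_1,\pi_2)^T$, $R$, $\gamma$, and $b\ge0$ such that distinct vertices of $\calP_d$ are $2^{-b}$ apart in $1$-norm.
\State Let $u^1$ maximize $|\pi_1(u)|$ over $\calP_d$. Then let $u^2$ maximize $|\det[\pi(u^1)\ \pi(u)]|$.
\State $\tau\gets2$, \ $q\gets\lceil12000R/\gamma\rceil$.
\While{$TR\tau\ge2^{-b}$}
\State $\Phi\gets\{e_1,e_2\}+\frac{\tau}{q}\{-q,\dots,q\}^2$.
\State For each $\phi\in\Phi$, maximize $\phi^T[\pi(u^1)\ \pi(u^2)]^{-1}\pi(u)$ over $u\in\calP_d$.
\State Replace $(u^1,u^2)$ by a pair of these maximizers with the largest $|\det[\pi(u^1)\ \pi(u^2)]|$.
\State $\tau\gets\tau/16$.
\EndWhile
\State \Return $u^1,u^2$.
\end{algorithmic}
\end{algorithm}

\subsection{Guarantee for the Exact Problem}

\begin{theorem}[Exact Recovery]\label{thm:exact}
Let $X$ be rational and have a factorization that is convolutive scattered with respect to $M$ and $\gamma$. Then Algorithm~\ref{alg:sime} recovers this factorization exactly, in time polynomial in $1/\gamma$ and the bit size of $X$. Under the SSC one can take $\gamma=1$. If the durations are distinct, the algorithm solves $2K$ LPs and does not use $\gamma$.
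\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:unique} and~\ref{thm:exact}]
By Lemma~\ref{lem:flag}, $X$ and $M$ determine $U_d$, $B_d$ and the durations. Each $U_d$ is the solution set of one linear system built from $X$. Fix a nonempty class and label its patterns $1,\dots,m$. Since $\pi$ has kernel $B_d$, we have $\pi(u)=Fa(u)$ for an unknown invertible matrix $F$. Comparing absolute determinants of vectors $\pi(u)$ is therefore the same as comparing those of the vectors $a(u)$. By \scattered,
\begin{equation}\label{eq:ball}
\|a(u)\|^2+\gamma^2\|c(u)\|^2\le1\qquad\text{for all }u\in\calP_d .
\end{equation}
Also $h_i\in\calP_d$ and $a(h_i)=e_i$. So $h_i$ is the only maximizer of $a_i$ over $\calP_d$, and is a vertex.

By Hadamard's inequality, the largest value of $|\det[a(u^1)\cdots a(u^m)]|$ over $\calP_d$ is $1$. By Lemma~\ref{lem:stab} with $\delta=0$, it is attained only at $h_1,\dots,h_m$. Hence $X$ determines $H$, and then $V=XG^\dagger$. This proves Theorem~\ref{thm:unique}, and also the correctness of the algorithm when $m=1$.

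Now let $m=2$ and $A=[a(u^1)\ a(u^2)]$. We claim that at the start of each round of Algorithm~\ref{alg:zoom}, for a suitable labeling of the two patterns,
\begin{equation}\label{eq:inv}
\|A^{-1}\|\le4\quad\text{and}\quad |(A-I)_{ij}|\le\tau\ \text{ for all } i,j .
\end{equation}
For the initial pair, take $u\in\calP_d$ and write $\pi(u)=\alpha_1\pi(u^1)+\alpha_2\pi(u^2)$. The choice of $u^2$ gives $|\alpha_2|\le1$, and the choice of $u^1$ then gives $|\alpha_1|\le2$. Taking $u=h_1,h_2$ bounds the two columns of $A^{-1}$, so $\|A^{-1}\|\le4$. The entries of $A$ lie in $[-1,1]$ by \eqref{eq:ball}. Thus \eqref{eq:inv} holds with $\tau=2$.

Assume \eqref{eq:inv} and put $\rho=\tau/q$. For $i=1,2$, some $\phi\in\Phi$ is within distance $\rho$ of the $i$th row of $A$. Its objective is $\phi^TA^{-1}a(u)=(e_i+v)^Ta(u)$ with $\|v\|\le4\rho$. Let $a$ be the coordinate vector of the maximizer. Using $\|a\|\le1$ and then comparing with $h_i$,
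\[
\tfrac12\|a-e_i\|^2\le1-a_i\le v^T(a-e_i)\le4\rho\,\|a-e_i\| .
\]
Hence $\|a-e_i\|\le8\rho$ and $a_i\ge1-32\rho^2$. These two maximizers have determinant at least $(1-32\rho^2)^2-64\rho^2\ge1-128\rho^2$, and the selected pair does at least as well in absolute value. Lemma~\ref{lem:stab} gives, after relabeling,
\begin{equation}\label{eq:contract}
\|a(u^i)-e_i\|+\|c(u^i)\|\le63\sqrt{128R}\,\rho/\gamma\le\tau/16 .
\end{equation}
In particular the new $A$ has $\|A-I\|\le1/4$, and \eqref{eq:inv} holds in the next round.

Each normalized row in \eqref{eq:coords} has $1$-norm $T$. So \eqref{eq:contract} gives $\|u^i-h_i\|_1\le TR\tau<2^{-b}$ at termination. Both points are vertices, hence $u^i=h_i$. A valid $b$ of polynomial size is computable from the description of $\calP_d$. There are $\order(b+\log(TR))$ rounds of $\order(q^2)$ LPs each. Their data have polynomial bit size, because $u^1$ and $u^2$ are always vertices of the same polytope.
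\end{proof}

\subsection{Guarantee for the Noisy Problem}

With noise we need quantitative forms of (A) and (B). Scale $X$ so that $\|V_M\|\le1$. Let the integer $n\ge R+KM$ and the number $\kappa\ge1$ be known, with
\begin{equation}\label{eq:kappa}
\sigma_{\min}(V_M)\ge1/\kappa,\qquad \sigma_{\min}(G_{M+1})\ge\sqrt T/\kappa,\qquad \|G_M\|_{2,col}\le\kappa .
\end{equation}
Let $\beta\ge1$ be such that, for every nonempty class, every $u\in U_d$ and every $\eta\ge0$,
\begin{equation}\label{eq:slack}
u\ge-\eta\quad\Longrightarrow\quad\big(\|a\|^2+\gamma^2\|c\|^2\big)^{1/2}\le\mean{u}+\beta\eta .
\end{equation}
This is not a margin in the SSC. It only requires that the SSC not rely on nearly silent frames. Indeed, suppose the columns of $\bar G$ with sum at least $\tau$ already satisfy \eqref{eq:ssc}. Applying \eqref{eq:ssc} to $y+(\eta/\tau)\one$ gives \eqref{eq:slack} with $\gamma=1$ and $\beta=\max(1,2R/\tau)$.

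\begin{theorem}[Noisy Recovery]\label{thm:noisy}
There is a universal constant $C$ with the following property. Assume (A), (C), \eqref{eq:kappa} and \eqref{eq:slack}. Let $\tilde X=X+E$ with $\|E\|_{2,col}\le\epsilon$, where $\epsilon>0$ and
\[
\Delta:=C\,n^4\kappa^6\,\frac{\sqrt{\beta\epsilon}}{\gamma}\le1 .
\]
Given $\tilde X,M,n,\kappa,\epsilon$, the variant of SIME in Appendix~\ref{app:noisy} finds $K$ and all durations. It returns nonnegative $\hat V,\hat H$ such that, after reordering the patterns,
\[
\max_k\ T^{-1/2}\|\hat h_k-h_k\|\le\Delta\qquad\text{and}\qquad\|\hat V-V\|_F\le\Delta .
\]
It computes $\order(n)$ singular value decompositions and solves $2K$ LPs if the durations are distinct, or $\order(K/\epsilon)$ LPs otherwise, all of polynomial size.
\end{theorem}

Since $T^{-1/2}\|h_k\|\ge\mean{h_k}=1$, the relative error in $h_k$ is also at most $\Delta$. For fixed $n,\kappa,\beta,\gamma$, the tolerated noise does not depend on the length $T$ of the recording. We have not optimized the exponents.

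\subsection{Hardness for Three Equal Durations}

\begin{theorem}[Triple Ties]\label{thm:hard}
Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm recovers $H$ exactly from $X$ on all rational instances with the following properties: $K=4$, the durations are $1,1,1,L$, the matrix $V$ is square and positive, (A) holds with $M=1$, and $\bar G$ satisfies the SSC.
\end{theorem}

The proof is in Appendix~\ref{app:hard}. These instances are identifiable by~\cite[Theorem~1]{fhs}, so the obstruction is purely computational. Without the long pattern the problem would be an exact NMF of rank three, which can be solved in polynomial time~\cite{agkm}. The shifts of the long pattern supply the variables of a hard quadratic program. The reduction uses numbers with polynomially many bits and says nothing about approximate recovery.

\section{Generalizations}
\label{sec:gen}

\paragraph{Minimum-Volume CNMF}
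Consider the problem
\begin{equation}\label{eq:minvol}
\text{minimize }\det\big(V_M'^{\,T}V_M'\big)\quad\text{subject to}\quad X=V'G',\quad h_k'\ge0,\quad\mean{h'_k}=1 ,
\end{equation}
over factorizations of the form \eqref{eq:model} with durations $L_1,\dots,L_K$. For $M=1$ this is the criterion of~\cite{fhs} restricted to convolutive factors. As there, the signs of $V'$ are free.

\begin{theorem}[Global Optimality]\label{thm:minvol}
Suppose (A) holds and the durations are distinct. Then Algorithm~\ref{alg:sime} returns a global minimizer of \eqref{eq:minvol}, and uniqueness of the minimizer can be decided in polynomial time. The true factorization is the unique minimizer if and only if (B) holds for some $\gamma>0$.
\end{theorem}

\begin{proof}
For a feasible point we have $X_M=V_M'G_M'$, and $G_M'$ has exactly $\dim U$ rows. These rows are therefore a basis of $U$, and $h_k'\in\calP_{d_k}$ by Lemma~\ref{lem:flag}. Let $a_k=a(h_k')$. Each $h_k'S^j$ equals $a_kg_{k,j}$ plus shifted activations of longer patterns. So $G_M'=YG_M$, where $Y$ is triangular and has $a_k$ on its diagonal $d_k$ times. The objective equals
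\[
\det(V_M^TV_M)\prod_k|a_k|^{-2d_k}.
\]
Conversely, any choice of $h_k'\in\calP_{d_k}$ with all $a_k\ne0$ is feasible, since $G'$ is then an invertible triangular transform of $G$. The minimizers thus correspond to the choices that maximize each $|a_k|$ separately, which is what the algorithm does. Uniqueness is decided by optimizing each coordinate over the optimal faces of these LPs.

If (B) holds, the proof of Theorem~\ref{thm:exact} shows that $h_k$ is the only maximizer. Conversely, if $h_k$ is the only maximizer, then $|a|<1$ at every other vertex of $\calP_{d_k}$. For small $\gamma>0$, inequality \eqref{eq:ball} then holds at all vertices. It extends to $\calP_{d_k}$ by convexity, and (B) follows by scaling.
\end{proof}

\paragraph{Equal Durations}
Suppose all durations are equal, as in~\cite{dg}, and that (A) holds. Assume $H$ satisfies \eqref{eq:ssc}, which is the case if $\bar G$ does. The problem is still tractable if the frames $t_k=\min\{t:h_k(t)>0\}$ at which the sources first appear are distinct. For the common value $d$ of the $d_k$, the space $U_d$ is the row space of $H$. The $t_k$ are the pivot positions of its echelon form, and the signals in $U_d$ that vanish before $t_k$ are spanned by the $h_l$ with $t_l\ge t_k$. On this subspace $u(t_k)=a_kh_k(t_k)$. By \eqref{eq:ssc}, $h_k$ is the unique solution of the LP that maximizes $u(t_k)$ over those $u\in\calP_d$ that vanish before $t_k$.

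\paragraph{Large Classes with Anchors}
In the noiseless problem, a class $\calJ_d$ of any size is allowed if, for each $k\in\calJ_d$, there is a frame at which $h_k$ is the only nonzero generator of $U_d$. Consider the functionals $u\mapsto u(t)$ on $U_d$, for the frames $t$ at which $B_d$ vanishes. They generate the same cone as the functionals $a_k$. As in separable NMF~\cite{agkm}, the extreme rays of this cone are found by LPs. By (B), maximizing each of them over $\calP_d$ returns the $h_k$.

\paragraph{Dense Random Activations}
Let the entries of $H$ be independent copies of a bounded variable that is zero with probability at least $p$, and at least three times its mean with probability at least $p$. Under (C), Lemma~\ref{lem:random} shows that polynomially many frames give all our conditions on $H$, with polynomially bounded parameters. Yet a column of $H$ has exactly one nonzero entry with probability at most $K(1-p)^{K-1}$. Separability, even of $H$ alone, would need a number of frames exponential in $K$.

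\section{Conclusion}

Under the SSC and a generic rank condition, CNMF can be solved exactly and robustly in polynomial time when at most two patterns share a duration, and exact recovery is NP-hard when three do. Treating CNMF as one large NMF discards the information that makes this possible.

Two limitations remain. First, the durations must be visible above the noise, since $\kappa$ is large if a pattern begins or ends with a very faint column. Second, (A) allows repeated columns but not a temporal filter common to all channels of a pattern. A pure tone must be modeled as a pattern of duration one, with its envelope absorbed into the activation. We have not tested the algorithm numerically.

\appendix
\section{Appendix}

\subsection{Relevant Lemmas}

\begin{lemma}[Shift intersections]\label{lem:flag}
Assume (A) and let $U$ be the row space of $X_M$. Then, for all $d\ge1$,
\[
U_d=\{u: uS^i\in U\text{ for }0\le i<d\},\qquad B_d=U_{d+1}+U_{d+1}S,\qquad |\calJ_d|=\dim U_d-\dim B_d .
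\]
\end{lemma}

\begin{proof}
By definition $U_d=\spn\{g_{k,j}:0\le j\le d_k-d\}$. Since $V_M$ has full column rank, $U=U_1$. If $u=\sum y_{k,j}g_{k,j}\in U$, then $uS=\sum y_{k,j}g_{k,j+1}$ is a combination of the independent rows of $G_{M+1}$. So $uS\in U_d$ exactly when $y_{k,j}=0$ for all $j>d_k-d-1$, that is, when $u\in U_{d+1}$. The first formula follows by induction. The other two follow by comparing generators.
\end{proof}

\begin{lemma}[Quadratic growth]\label{lem:stab}
Let $m\in\{1,2\}$, $\delta\ge0$ and $\gamma\in(0,1]$. For $i=1,\dots,m$, let $a^i\in\reals^m$ and let $c^i$ have at most $R$ entries. Suppose
\[
\|a^i\|^2+\gamma^2\|c^i\|^2\le1,\qquad|\one^Ta^i+\one^Tc^i-1|\le\delta,\qquad|\det[a^1\cdots a^m]|\ge1-\delta .
\]
Then there is a permutation $P$ such that $\|a^i-e_{P(i)}\|+\|c^i\|\le63\sqrt{R\delta}/\gamma$ for all $i$.
\end{lemma}

\begin{proof}
Let $\zeta=3\sqrt{R\delta}/\gamma$, so that the claimed bound is $21\zeta$. Hadamard's inequality gives $\|a^i\|\ge1-\delta$. Hence $\gamma^2\|c^i\|^2\le2\delta$ and $\|c^i\|\le\zeta$. If $\zeta\ge1/10$ we are done, because $\|a^i-e_i\|\le2$. Otherwise $\delta\le\zeta^2/9$ is small, and
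\[
|\one^Ta^i-1|\le\delta+\sqrt{2R\delta}/\gamma\le\zeta .
\]
This settles $m=1$. For $m=2$ and $a=a^i$,
\[
|2a_1a_2|=\big|(\one^Ta)^2-\|a\|^2\big|\le2\zeta+\zeta^2+2\delta\le3\zeta .
\]
One entry of $a$ has magnitude at least $1/2$. The other then has magnitude at most $3\zeta$, so the first is within $4\zeta$ of $1$. Thus $a$ is within $5\zeta$ of some $e_j$. If $j$ were the same for $a^1$ and $a^2$, the determinant would have magnitude at most $6\zeta<1-\delta$.
\end{proof}

\begin{lemma}[Approximate kernels]\label{lem:kernel}
Suppose the nonzero singular values of $D$ are at least $s$, and $\|\tilde D-D\|\le e<s/2$. Let $\Pi$ be the orthogonal projector onto $\ker D$. Let $\tilde\Pi$ project onto the eigenvectors of $\tilde D^T\tilde D$ with eigenvalue below $s^2/4$. Then $\Pi$ and $\tilde\Pi$ have the same rank, and $\|\tilde\Pi-\Pi\|\le2e/s$.
\end{lemma}

\begin{proof}
By Weyl's inequality the ranks agree, and every unit vector $x$ in the range of $\tilde\Pi$ has $\|\tilde Dx\|\le e$. Then $\|Dx\|\le2e$, so $x$ is within $2e/s$ of $\ker D$. For subspaces of equal dimension, the largest such distance is $\|\tilde\Pi-\Pi\|$.
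\end{proof}

\begin{lemma}[Generic patterns]\label{lem:generic}
If $N\ge K+1$ and $M\ge\max(1,R-K)$, then $V_M$ has full column rank for almost all patterns. This remains true if any equalities are imposed among the columns $w_{k,j}$ with $0<j<L_k-1$.
\end{lemma}

\begin{proof}
As $\det(V_M^TV_M)$ is a polynomial in the patterns, one example with zero interior columns suffices. Take $w_{k,0}=e_k$ and $w_{k,L_k-1}=e_{k+1}$, or their sum if $L_k=1$. With $y_0=y_{K+1}=0$, the equation $V_My=0$ reads
\[
y_k(s)+y_{k-1}(s+L_{k-1}-1)=0\qquad(1\le k\le K+1,\ 0\le s<M).
\]
Following these equations down to $k=1$ gives $y_k(j)=0$ if $j+\sum_{i<k}(L_i-1)<M$. Following them up to $k=K+1$ gives $y_k(j)=0$ if $j\ge\sum_{i\ge k}(L_i-1)$. Since $M\ge R-K$, one of the two cases always applies.
\end{proof}

\begin{lemma}[Random activations]\label{lem:random}
Assume (C) and let $n\ge R+KM$. Before normalization, let the entries of $H$ be independent copies of a variable $\xi\in[0,\Lambda]$ of mean one, with $\Pr(\xi=0)\ge p$ and $\Pr(\xi\ge3)\ge p$. If $T$ exceeds a fixed polynomial in $n,\Lambda,1/p$, then with probability at least $0.99$,
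\[
\sigma_{\min}(G_{M+1})\ge\sqrt{pT},\qquad\|G_M\|_{2,col}\le2\Lambda\sqrt n,
\]
and \eqref{eq:slack} holds with $\beta=1$ and $\gamma=p/(8\Lambda\sqrt R)$.
\end{lemma}

\begin{proof}
For each class and each subset $J\subseteq\calJ_d$, let $\calT$ be the set of frames at which the unnormalized $h_k$ is at least $3$ for $k\in J$ and zero for $k\in\calJ_d\setminus J$. There are at most $4K$ such sets. With high probability each has at least $p^2T/2$ elements, and each is independent of the rows indexed by $\calI_d$.

Given $\calT$, an empirical first or second moment of these rows over $\calT$ is an average of bounded terms, and terms more than $n$ frames apart are independent. The same is true for the rows of $G_{M+1}$ over all frames. Zero padding affects at most $n$ terms, and $\xi$ has variance at least $5p$. By Chebyshev's inequality and a union bound, the following hold with the stated probability:
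\begin{itemize}
\item all unnormalized rows of $G_{M+1}$ have mean in $[1/2,3/2]$, and $G_{M+1}G_{M+1}^T\succeq pTI$;
\item on each $\calT$, the rows $\bar g_i$, $i\in\calI_d$, have means within $\gamma/\sqrt R$ of $1$ and covariance matrix at least $pI$.
\end{itemize}
The first item gives the two matrix bounds.

Now let $u\ge-\eta$ be as in \eqref{eq:coords}. Put $J=\{k:a_k<0\}$, $\alpha=\sum_{k\in J}|a_k|$ and $b=\sum_ic_i\bar g_i$. On the corresponding set $\calT$, the signal $v=b-2\alpha+\eta$ is nonnegative. There it has variance at least $p\|c\|^2$ and deviates from its mean by at most $2\Lambda\sqrt R\|c\|$. Its mean absolute deviation is therefore at least $4\gamma\|c\|$. The mean absolute deviation of a nonnegative variable is at most twice its mean, so $v$ has mean at least $2\gamma\|c\|$ on $\calT$. The mean of $b$ on $\calT$ is within $\gamma\|c\|$ of $\mean{b}$. Hence $\mean{b}\ge2\alpha-\eta+\gamma\|c\|$, and $\mean{u}+\eta\ge\|a\|_1+\gamma\|c\|$.
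\end{proof}

\subsection{Proof of the Recovery Guarantee with Noise}
\label{app:noisy}

We describe the noisy variant of SIME and prove Theorem~\ref{thm:noisy} step by step. Constants in $\order(\cdot)$ are universal. Every smallness condition below follows from $\Delta\le1$ when $C$ is large enough.

\paragraph{Stacking}
The matrix $X_M$ has rank $r=\sum_kd_k\le n$, and its nonzero singular values are at least $\sqrt T/\kappa^2$. The stacked noise $E_M$ has columns of norm at most $\sqrt n\,\epsilon$, so $\|E_M\|\le\sqrt{nT}\epsilon$. Hence exactly $r$ singular values of $\tilde X_M$ exceed $\sqrt T/(2\kappa^2)$. Let $P$ hold the corresponding left singular vectors, and put
\[
\tilde Z=P^T\tilde X_M,\qquad A=P^TV_M,\qquad Z=AG_M .
\]
From $\|(I-PP^T)X_M\|\le2\|E_M\|$ we get $\|(I-PP^T)V_M\|\le2\kappa\sqrt n\,\epsilon$. Therefore
\begin{equation}\label{eq:A}
\|A\|\le1,\qquad\|A^{-1}\|\le2\kappa,\qquad\|Z\|_{2,col}\le\kappa,\qquad\|\tilde Z-Z\|_{2,col}\le\sqrt n\,\epsilon .
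\end{equation}

\paragraph{Intersection}
Intersecting one shift at a time could amplify the noise exponentially, so we treat all shifts at once. For $d\le n$ and $f=(f_0,\dots,f_{d-1})\in(\reals^r)^d$, let
\[
D_df=T^{-1/2}\big(f_i^TZS-f_{i+1}^TZ\big)_{0\le i\le d-2}.
\]
Define $\tilde D_d$ in the same way from $\tilde Z$. By Lemma~\ref{lem:flag}, $\calK_d=\ker D_d$ consists of the tuples with $f_i^TZ=uS^i$ for some $u\in U_d$. We call such an $f$ the \emph{chain} of $u$. If $x$ is the coefficient vector of $u$ in the basis $g_{k,j}$, then \eqref{eq:A} gives
\begin{equation}\label{eq:chain}
\sqrt d\,\|x\|\le\|f\|\le2\kappa\sqrt d\,\|x\| .
\end{equation}

For an arbitrary $f$, put $y_i=A^Tf_i$. The coefficient of $g_{k,j}$ in $f_i^TZS-f_{i+1}^TZ$ is $y_i(k,j-1)-y_{i+1}(k,j)$, where $0\le j\le d_k$ and entries out of range are zero. Let $\partial y$ be the vector of all these differences. By \eqref{eq:kappa}, $\|\partial y\|\le\kappa\|D_df\|$. The entries of $y$ with given $k$ and $j-i$ form a path of at most $d$ entries, and $\partial$ takes differences along these paths. A path with fewer than $d$ entries is also compared with a zero at one end. On each path, Cauchy--Schwarz bounds the distance of every entry from the first entry, or from that zero, by $\sqrt d$ times the norm of the differences on the path. So $y$ is within $d\|\partial y\|$ of $\ker\partial$, and $f$ is within $2n\kappa^2\|D_df\|$ of $\calK_d$.

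Thus the nonzero singular values of $D_d$ are at least $1/(2n\kappa^2)$, while $\|\tilde D_d-D_d\|\le2\sqrt n\,\epsilon$. Let $\Pi_d$ be the projector onto $\calK_d$. Lemma~\ref{lem:kernel} provides a computable projector $\tilde\Pi_d$ with
\[
\|\tilde\Pi_d-\Pi_d\|\le\omega:=8n^{3/2}\kappa^2\epsilon .
\]

\paragraph{Quotient}
Let $d<n$, which covers all $d_k$. Let $J_0$ and $J_1$ delete the last and the first block of a $(d+1)$-tuple. The chains of $B_d$ form the space $\mathcal B=J_0\calK_{d+1}+J_1\calK_{d+1}$. The orthogonal complement of $\mathcal B$ in $\calK_d$ has dimension $m=|\calJ_d|$. It is the kernel of $\Theta^T$, where
\[
\Theta=\big[\,I-\Pi_d\quad J_0\Pi_{d+1}\quad J_1\Pi_{d+1}\,\big].
\]
Any $u\in B_d$ can be written as $u'+u''S$ with $u',u''\in U_{d+1}$, by assigning the terms $g_{k,0}$ to $u'$ and the others to $u''S$. By \eqref{eq:chain}, every $f\in\mathcal B$ therefore equals $J_0f'+J_1f''$ with $f',f''\in\calK_{d+1}$ and $\|f'\|^2+\|f''\|^2\le8\kappa^2\|f\|^2$. So the nonzero singular values of $\Theta$ are at least $1/(3\kappa)$.

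Replacing the projectors by their estimates changes $\Theta$ by at most $2\omega$. Let $Q$ be the projector onto $\ker\Theta^T$. Lemma~\ref{lem:kernel} provides a computable projector $\tilde Q$ of rank $m$ with $\|\tilde Q-Q\|\le12\kappa\omega$. These ranks reveal $K$ and the durations.

If $m>0$ and $f$ is the chain of $u\in U_d$, then $Qf=\Gamma a(u)$ for a fixed matrix $\Gamma$. Since $\|Qf\|$ is the distance from $f$ to $\mathcal B$, \eqref{eq:chain} shows that the singular values of $\Gamma$ lie in $[1,2\kappa\sqrt n]$.

\paragraph{Maximization}
Let $\eta=18\kappa^4n^3\epsilon$ and $\delta=\beta\kappa\sqrt n\,\eta$. For each $d$ with $m>0$, define the polytope
\[
\tilde\calP=\big\{f:\ \tilde\Pi_df=f,\ \ \|f\|_\infty\le2\kappa\sqrt n,\ \ f_0^T\tilde Z\ge-\eta,\ \ |\mean{f_0^T\tilde Z}-1|\le\eta\big\}.
\]
The algorithm maximizes $\phi^Tf$ over $\tilde\calP$ for each $\phi$ in an $\eta$-net of the unit sphere in the range of $\tilde Q$. The net has two points if $m=1$ and $\order(1/\eta)$ points if $m=2$. Among the maximizers, it selects $f^1,\dots,f^m$ whose images under $\tilde Q$ span the largest $m$-dimensional volume. The estimate $\hat h_i$ is the positive part of $(f_0^i)^T\tilde Z$.

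Let $\varrho=2\kappa n^{3/2}$, which bounds the norm of every point of $\tilde\calP$. If $\|f\|\le\varrho$ and $\|f-f^\circ\|\le\omega\varrho$, then
\begin{equation}\label{eq:partner}
\|f_0^T\tilde Z-f_0^{\circ T}Z\|_\infty\le(\sqrt n\,\epsilon+\kappa\omega)\varrho\le\eta,
\qquad\|\tilde Qf-Qf^\circ\|\le13\kappa\omega\varrho\le12\eta .
\end{equation}
We use this in both directions. First let $f^\circ$ be the chain of $h_i$ and $f=\tilde\Pi_df^\circ$. Then \eqref{eq:chain} and \eqref{eq:partner} show that $f\in\tilde\calP$ and $\|\tilde Qf-\Gamma e_i\|\le12\eta$.

Next let $f\in\tilde\calP$ be arbitrary. Then $f^\circ=\Pi_df$ is the chain of some $u\in U_d$ with $u\ge-2\eta$ and $|\mean{u}-1|\le2\eta$. By \eqref{eq:slack}, the coordinates $(a,c)$ of $u$ satisfy
\begin{equation}\label{eq:sound}
\big(\|a\|^2+\gamma^2\|c\|^2\big)^{1/2}\le1+4\beta\eta,\qquad\|\tilde Qf-\Gamma a\|\le12\eta .
\end{equation}
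In particular $\|\tilde Qf\|=\order(\kappa\sqrt n)$.

Let $\psi_i=(\Gamma^\dagger)^Te_i$, so that $\psi_i^T\Gamma a=a_i$ and $\|\psi_i\|\le1$. Since $\|\tilde Q-Q\|=\order(\eta)$, some net point $\phi$ is within $\order(\eta)$ of $\psi_i/\|\psi_i\|$. For this $\phi$ we have $\|\psi_i\|\,\phi^Tf=a_i+\order(\delta)$ throughout $\tilde\calP$, and the point built from $h_i$ gives the value $1-\order(\delta)$. So the maximizer has $a_i\ge1-\order(\delta)$. If $m=2$, its other coordinate is $\order(\sqrt\delta)$ by \eqref{eq:sound}. Hence some $m$ candidates have $|\det[a^1\cdots a^m]|\ge1-\order(\delta)$.

By \eqref{eq:sound}, the volume used for selection equals $\det(\Gamma^T\Gamma)^{1/2}\,|\det[a^1\cdots a^m]|+\order(\delta)$, and $\det(\Gamma^T\Gamma)\ge1$. The selected candidates therefore also have absolute determinant at least $1-\order(\delta)$. Apply Lemma~\ref{lem:stab} to their coordinates divided by $1+4\beta\eta$. After relabeling,
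\[
\|a^i-e_i\|+\|c^i\|=\order\big(\sqrt{n\delta}/\gamma\big).
\]

\paragraph{Estimation}
By \eqref{eq:kappa}, each row $g$ of $G$ satisfies $\|g\|^2\le\kappa T\mean{g}$ and $\|g\|\ge\sqrt T/\kappa$. Hence $\|\bar g\|\le\kappa^2\sqrt T$. Taking positive parts does not increase the error, so
\[
e:=\max_kT^{-1/2}\|\hat h_k-h_k\|\le\eta+\order\big(\kappa^2n\sqrt\delta/\gamma\big)=\order\big(n^{11/4}\kappa^{9/2}\sqrt{\beta\epsilon}/\gamma\big).
\]
Build $\hat G$ from $\hat H$. Then $\|\hat G-G\|_F\le\sqrt{nT}\,e\le\sqrt T/(2\kappa)$, so $\hat G$ has full row rank and $\|\hat G^\dagger\|\le2\kappa/\sqrt T$. Let $\hat V$ be the positive part of $\tilde X\hat G^\dagger=V+(E+V(G-\hat G))\hat G^\dagger$. Since $\|V\|\le1$, we obtain $\|\hat V-V\|_F\le2\kappa(\epsilon+\sqrt n\,e)$. Both errors are at most $\Delta$ for $C$ large enough. \qed

\subsection{Proof of the Hardness Result}
\label{app:hard}

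Apart from the notation of the model \eqref{eq:model}, the symbols in this subsection are local to it. We reduce from \textsc{Subset Sum}: given positive integers $s_1,\dots,s_p$ and $s_0\le\sum_{i\ge1}s_i$, decide whether $\sum_{i\ge1}s_iv_i=s_0$ for some $v\in\{0,1\}^p$.

\begin{lemma}[A sharp quadratic program]\label{lem:qp}
From such an instance one can compute in polynomial time an integer $q\ge1$, rationals $\sigma\in(0,1]$ and $B\ge1$, and linear forms $\psi_e(s,\theta,x)$ on $\reals\times\reals\times\reals^q$ whose coefficient vectors have $1$-norm at most $B$, with the following property. Let $\psi(\theta,x)=\max_e\psi_e(1,\theta,x)$. There is a point $(\theta^*,x^*)\in[0,1]^{1+q}$ such that
\begin{equation}\label{eq:sharp}
\psi(\theta,x)-\psi(\theta^*,x^*)\ge\tfrac12(\theta^2-\theta^{*2})+\sigma\big(|\theta-\theta^*|+\|x-x^*\|_1\big)
\end{equation}
for all $|\theta|\le3$ and $x\in\reals^q$, and the instance can be decided in polynomial time from $x^*$.
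\end{lemma}

\begin{proof}
Let $x$ consist of variables $v_i$ and $v_{ij}$, $i<j$. Let $\calQ\subseteq[0,1]^q$ be the nonempty polytope defined by $\sum_is_iv_i=s_0$ and $v_{ij}\ge v_i+v_j-1$. Put
\[
\vartheta(x)=\sum_i5^{-i}v_i,\qquad\ell(x)=\sum_i25^{-i}v_i+2\sum_{i<j}5^{-i-j}v_{ij}.
\]
On $\calQ$ we have $v_iv_j-v_{ij}\le\min\{v_iv_j,(1-v_i)(1-v_j)\}\le v_i(1-v_i)$. It follows that
\[
\vartheta(x)^2-\ell(x)\le-\tfrac12\sum_i25^{-i}v_i(1-v_i).
\]
The left side is zero if $v$ is binary and $v_{ij}=v_iv_j$. So a maximizer of $\vartheta^2-\ell$ on $\calQ$ has binary $v$ exactly when the instance has a solution.

The function $\vartheta^2-\ell$ is convex, and the vertices of $\calQ$ have polynomial bit size. Let $\ell'=\ell+\sum_j\epsilon_0^jx_j$ for a sufficiently small $\epsilon_0=2^{-\mathrm{poly}}$. Then $\Phi=\vartheta^2-\ell'$ has a unique best vertex $x^*$, which also maximizes $\vartheta^2-\ell$. All other vertices are worse by at least a computable $\sigma_0=2^{-\mathrm{poly}}$. Writing $x\in\calQ$ as a convex combination of vertices gives $\Phi(x)\le\Phi(x^*)-(\sigma_0/q)\|x-x^*\|_1$.

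Set $\theta^*=\vartheta(x^*)$, $\sigma=\sigma_0/(4q)$ and $\calQ'=\{(\vartheta(x),x):x\in\calQ\}$. Since $|\vartheta(x)-\theta^*|\le\|x-x^*\|_1$, inequality \eqref{eq:sharp} holds on $\calQ'$ with $\ell'/2$ in place of $\psi$. Let $\operatorname{viol}(\theta,x)\ge0$ be the largest violation of the linear inequalities defining $\calQ'$. By Hoffman's bound~\cite{hoffman,schrijver}, the $1$-norm distance to $\calQ'$ is at most $\Lambda\operatorname{viol}$ for a computable $\Lambda=2^{\mathrm{poly}}$. For $|\theta|\le3$, the function $\ell'/2$ minus the right side of \eqref{eq:sharp} is $5$-Lipschitz in the $1$-norm. Hence $\psi=\ell'/2+5\Lambda\operatorname{viol}$ satisfies \eqref{eq:sharp}. It is a maximum of polynomially many affine functions.
\end{proof}

\paragraph{The cone}
Let $\rho=\sigma/(1000B(q+1)^2)$, $\delta=\rho^2$ and $\eta=\rho^3$. For $a\in\reals^3$ and $c=(c_0,\dots,c_q)$, write $s=\one^Ta$, $\xi=\one^Tc$ and $x=(c_1,\dots,c_q)/\eta$. Let $\mathcal C$ be the cone of all $(a,c)$ such that
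\begin{gather}
\xi\ge0,\qquad a_i+\delta s\ge0\quad(1\le i\le3),\qquad c_i+q\eta s\ge0\quad(0\le i\le q),\label{eq:c1}\\
2(a_j+a_k)+B\rho\,\xi\ \ge\ \delta^2\,\psi_e\big(s,(a_j-a_k)/\delta,x\big)\label{eq:c2}
\end{gather}
for all $e$ and all $(j,k)\in\{(2,3),(3,1),(1,2)\}$. These inequalities are computable without knowing $x^*$, and the system is invariant under cyclic shifts of $a$. Since $\delta^2/\eta=\rho$, each inequality has the form $\zeta^Ta+g^Tc\ge0$ with $g\ge0$.

Put $\mu^*=\delta^2\psi(\theta^*,x^*)/2$, so that $|\mu^*|\le B\delta^2/2$, and define
\[
a^*=\Big(1-\mu^*,\ \frac{\mu^*+\delta\theta^*}2,\ \frac{\mu^*-\delta\theta^*}2\Big),\qquad c^*=\eta\,(-\one^Tx^*,\ x^*).
\]
The point $(a^*,c^*)$ has $s=1$ and $\xi=0$, and satisfies \eqref{eq:c1}. It satisfies \eqref{eq:c2} for $(j,k)=(2,3)$ by the choice of $\mu^*$. For the other two pairs, the left side is at least $1$ and the right side at most $2B\delta$.

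Let $Y$ be the square matrix whose first three rows are $(a^*,c^*)$ and its two cyclic shifts in $a$, and whose other rows are the $(0,e_i)$. All rows of $Y$ lie in $\mathcal C$ and sum to one. The entries of $Y-I$ have magnitude at most $\delta$.

\begin{lemma}[Scattering]\label{lem:cone}
If $y^TY\in\mathcal C$, then $\|y\|\le\one^Ty$, with equality only for multiples of the $e_i$.
\end{lemma}

\begin{proof}
Write $y=(\lambda,c')$ and $y^TY=(a,c)$. Then $\one^T\lambda=s$, $c'=c-sc^*$ and $\one^Ty=s+\xi$. By \eqref{eq:c1}, $s\ge0$. If $s=0$, then $a=0$, $\lambda=0$ and $c'\ge0$, and the claim is clear. So assume $s=1$ and, by symmetry, that $a_1$ is the largest entry of $a$.

We first bound $c'$. Let $\nu$ be the sum of the negative parts of its entries. By \eqref{eq:c1}, $\nu\le2q(q+1)\eta\le\delta/500$. Since $c_0'=\xi-\sum_{i\ge1}c_i'$, we also have $\nu\le\eta\|x-x^*\|_1$. Therefore
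\begin{equation}\label{eq:cbound}
\|c'\|^2\le(\xi+2\nu)^2\le\xi^2+\frac\xi2+4\nu^2,\qquad 4\nu^2\le\min\Big\{\delta^2,\ \frac{\sigma\delta^2}{100}\|x-x^*\|_1\Big\}.
\end{equation}

Next we bound $\lambda$. The circulant matrix of $a^*$ fixes $\one$, and multiplies squared lengths on $\one^\perp$ by $\chi=(3\|a^*\|^2-1)/2\in[1/2,2]$. With $\mu=a_2+a_3\le2/3$ and $\theta=(a_2-a_3)/\delta$, this gives
\begin{equation}\label{eq:lambda}
\|\lambda\|^2-1=\frac{\|a\|^2-\|a^*\|^2}{\chi},\qquad\|a\|^2=1-2\mu+\tfrac32\mu^2+\tfrac12\delta^2\theta^2 .
\end{equation}
By \eqref{eq:c1}, $\delta|\theta|\le\mu+2\delta$.

Suppose $\mu\ge\delta$. Then $\|a\|^2\le1-\mu(2-2\mu-4\delta)\le1-\delta/2$, whereas $\|a^*\|^2\ge1-B\delta^2\ge1-\delta/4$. So $\|\lambda\|^2\le1-\delta/8$, and \eqref{eq:cbound} gives $\|y\|^2<(1+\xi)^2$.

Suppose $\mu<\delta$. Then $|\theta|\le3$, and $\omega=1-\frac34(\mu+\mu^*)$ is within $3\delta$ of $1$. Let $D=|\theta-\theta^*|+\|x-x^*\|_1$. By \eqref{eq:c2} and \eqref{eq:sharp},
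\[
2(\mu-\mu^*)\ge\tfrac12\delta^2(\theta^2-\theta^{*2})+\sigma\delta^2D-B\rho\,\xi .
\]
Since $\frac12|\theta^2-\theta^{*2}|\le2D$, it follows that
\begin{align*}
\|a\|^2-\|a^*\|^2&=-2\omega(\mu-\mu^*)+\tfrac12\delta^2(\theta^2-\theta^{*2})\\
&\le6\delta^3D-\omega\sigma\delta^2D+\omega B\rho\,\xi\ \le\ -\tfrac12\sigma\delta^2D+2B\rho\,\xi .
\end{align*}
By \eqref{eq:lambda}, $\|\lambda\|^2\le1-\sigma\delta^2D/4+\xi$. Adding \eqref{eq:cbound},
\[
\|y\|^2\le(1+\xi)^2-\xi/2-\sigma\delta^2D/5 .
\]
If $\|y\|=1+\xi$, then $\xi=D=0$. In that case $c'=0$ and $\|\lambda\|=1$, which forces $\mu=\mu^*$. Hence $a=a^*$ and $y=e_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $L=q+1$. We construct signals $z_1,z_2,z_3$ and $h_4\ge0$, and let $Z$ have the rows $z_1,z_2,z_3,h_4,h_4S,\dots,h_4S^q$. Call the last $L$ entries of a column of $Z$ its \emph{window}.

Each inequality $\zeta^Ta+g^Tc\ge0$ in \eqref{eq:c1} and \eqref{eq:c2} receives a block of $3L$ frames. In this block, $h_4$ takes the values $g_q,\dots,g_0$ at frames $2,\dots,L+1$ and is zero elsewhere. At frame $L+1$ the window is $g$, and there we set $(z_1,z_2,z_3)=\zeta$. At any other frame, with window $g'$, we set $z_1=z_2=z_3=q\eta\|g'\|_1$. Such a column is a nonnegative combination of the inequalities $c_i+q\eta s\ge0$. Therefore
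\[
\{y:y^TZ\ge0\}=\mathcal C .
\]

The three signals $z_i$ have equal sums by cyclic symmetry, and the $L$ shifts of $h_4$ have equal sums. We make the two values agree with one more block, for a multiple of either $s\ge0$ or $c_0+q\eta s\ge0$. Both inequalities are valid on $\mathcal C$. The first adds only to the sums of the $z_i$. The second adds $Lq\eta<1$ to these for each unit that it adds to the sum of $h_4$. Finally, scale $Z$ so that every row has mean one.

The instance is $X=(I+\one\one^T)Z$, which is computable in polynomial time. It factors as $X=VG$ with
\[
G=YZ,\qquad V=(I+\one\one^T)Y^{-1}.
\]
Since $Y$ is within $\delta$ of $I$ entrywise and $(q+4)\delta<1/100$, the matrix $V$ is invertible and positive. The rows of $Y$ lie in $\mathcal C$ and sum to one, so $G\ge0$ and $G=\bar G$. Let $h_1,h_2,h_3$ be the first three rows of $G$. Its other rows are the shifts of $h_4$, so this is a CNMF with durations $1,1,1,L$. By Lemma~\ref{lem:cone}, $G$ satisfies the SSC.

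To check (A), note that the $L+7$ rows of $G_2$ span the same space as the signals $z_i$, $z_iS$ and $h_4S^j$, $0\le j\le L$. Consider a vanishing combination of these signals. In the block of $a_i+\delta s\ge0$, the signal $h_4$ is zero, and $(z_1,z_2,z_3)$ is nonzero at a single frame, where it equals $e_i+\delta\one$. These three blocks force the coefficients of all $z_i$ and $z_iS$ to vanish. In the block of $c_0+q\eta s\ge0$, the signal $h_4$ is a single spike, which forces the remaining coefficients to vanish.

Given $h_1,h_2,h_3$ in any order, solve the linear system $h_i=(a,c)^TZ$ for one of them. Its unique solution has $c=c^*$. This reveals $x^*$ and decides the \textsc{Subset Sum} instance.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{alm} K.~Abed-Meraim, P.~Loubaton, E.~Moulines. A subspace algorithm for certain blind identification problems. \emph{IEEE Trans. Inf. Theory} 43 (1997).
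\bibitem{agkm} S.~Arora, R.~Ge, R.~Kannan, A.~Moitra. Computing a nonnegative matrix factorization -- provably. \emph{STOC} (2012).
\bibitem{bgs} G.~Barbarino, N.~Gillis, S.~Saha. Robustness of minimum-volume nonnegative matrix factorization under an expanded sufficiently scattered condition. arXiv:2511.04291 (2025).
\bibitem{chan} T.-H.~Chan, C.-Y.~Chi, Y.-M.~Huang, W.-K.~Ma. A convex analysis-based minimum-volume enclosing simplex algorithm for hyperspectral unmixing. \emph{IEEE Trans. Signal Process.} 57 (2009).
\bibitem{dg} A.~Degleris, N.~Gillis. A provably correct and robust algorithm for convolutive nonnegative matrix factorization. \emph{IEEE Trans. Signal Process.} 68 (2020). arXiv:1906.06899.
\bibitem{fr} P.~D.~Feigin, S.~I.~Resnick. Limit distributions for linear programming time series estimators. \emph{Stochastic Process. Appl.} 51 (1994).
\bibitem{forney} G.~D.~Forney. Minimal bases of rational vector spaces, with applications to multivariable linear systems. \emph{SIAM J. Control} 13 (1975).
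\bibitem{fhs} X.~Fu, K.~Huang, N.~D.~Sidiropoulos. On identifiability of nonnegative matrix factorization. \emph{IEEE Signal Process. Lett.} 25 (2018). arXiv:1709.00614.
\bibitem{fmhs} X.~Fu, W.-K.~Ma, K.~Huang, N.~D.~Sidiropoulos. Blind separation of quasi-stationary sources: exploiting convex geometry in covariance domain. \emph{IEEE Trans. Signal Process.} 63 (2015).
\bibitem{gezou} R.~Ge, J.~Zou. Intersecting faces: non-negative matrix factorization with new guarantees. \emph{ICML} (2015).
\bibitem{gl} A.~Gorokhov, P.~Loubaton. Subspace-based techniques for blind separation of convolutive mixtures with temporally correlated sources. \emph{IEEE Trans. Circuits Syst. I} 44 (1997).
\bibitem{hoffman} A.~J.~Hoffman. On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards} 49 (1952).
\bibitem{hss} K.~Huang, N.~D.~Sidiropoulos, A.~Swami. Non-negative matrix factorization revisited: uniqueness and algorithm for symmetric decomposition. \emph{IEEE Trans. Signal Process.} 62 (2014).
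\bibitem{lin} C.-H.~Lin, W.-K.~Ma, W.-C.~Li, C.-Y.~Chi, A.~Ambikapathi. Identifiability of the simplex volume minimization criterion for blind hyperspectral unmixing: the no-pure-pixel case. \emph{IEEE Trans. Geosci. Remote Sens.} 53 (2015).
\bibitem{matsui} T.~Matsui. NP-hardness of linear multiplicative programming and related problems. \emph{J. Global Optim.} 9 (1996).
\bibitem{pv} P.~M.~Pardalos, S.~A.~Vavasis. Quadratic programming with one negative eigenvalue is NP-hard. \emph{J. Global Optim.} 1 (1991).
\bibitem{schrijver} A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley (1986).
\bibitem{smaragdis} P.~Smaragdis. Non-negative matrix factor deconvolution; extraction of multiple sound sources from monophonic inputs. \emph{ICA} (2004).
\bibitem{vtp} A.-J.~van der Veen, S.~Talwar, A.~Paulraj. A subspace approach to blind space-time signal processing for wireless communication systems. \emph{IEEE Trans. Signal Process.} 45 (1997).
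\bibitem{vavasis} S.~A.~Vavasis. On the complexity of nonnegative matrix factorization. \emph{SIAM J. Optim.} 20 (2009).
\end{thebibliography}

\end{document}
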